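# Normal Forms of Convexifiable Neural Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several network designs are known whose loss is convex in each weight variable when the others are fixed. We ask for all of them. Consider an analytic graph with one output and $L$ variables. We prove that rescaling can make it convex in each variable, for all labels, exactly when it has the following form. The variables split into ordered groups, a multi-affine form contracts each group to one scalar, and the coefficients of that form depend only on the scalars of earlier groups. Circles and non-linear functions therefore act on at most $L$ scalars, however large the graph is. With $q$ outputs, non-algebraic functions need to act on at most $qL$ scalars, and this bound is optimal.

## 1 Introduction

A neural graph computes its output from weight variables by means of operators, functions and algorithms. It has a *circle* when two inputs of one node depend on the same variable. [Xiao, 2018] shows that circle-free graphs of operators have a loss that is convex in each variable. That paper attributes non-convexity to circles and non-linear functions, and proposes to suppress both with a small scale factor.

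We ask the converse question. **If a graph is convex in each variable, or becomes so after scaling, how much of its circles and functions can be real?** A drawing of the graph does not decide this, since its circles and functions might cancel. The answer has to be a second graph that computes the same map.

Some circles and functions do survive. For vector variables $u,v,w$ and a fixed vector $\omega$, the output
$$\sin(u\cdot v)+w\cdot\tanh\big((u\cdot v)\,\omega\big)\tag{1}$$
can be convexified by scaling. It has a circle and an arbitrarily wide non-linear layer, but both act on the single scalar $u\cdot v$. We prove that this is the only mechanism: ***with one output, a graph is convexifiable exactly when it can be redrawn so that each variable is read once, by a tree of operators that ends in a scalar, and all circles and functions act on these scalars.***

**Contributions.** **(1.)** We classify the convexifiable analytic graphs with one output, locally and globally (Theorems 2 and 3). **(2.)** For $q$ outputs, we confine circles and functions to a number of scalars that is independent of the size of the graph (Theorem 4). **(3.)** We show that the optimal number of scalars for non-algebraic functions is exactly $qL$ (Theorems 5 and 6).

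## 2 Related Work

The closest results are sufficient conditions. Besides [Xiao, 2018], [Balduzzi, 2016] and [Rister and Rubin, 2017] prove convexity in each unit or layer for linear networks, and for ReLU networks on each piece. [Ghauch et al., 2018] use monotone convex activations and monotone losses. [Zhou et al., 2022] construct outputs that are convex in the weights. Necessary conditions are known in particular settings. [Liu et al., 2022] show that over-parameterized losses are typically non-convex near their minimizers. [Sablica et al., 2026] give a criterion for concavity of the likelihood, for every design and response, in one family of categorical models. We know of no earlier classification that leaves the architecture unrestricted.

Functions computed by a prescribed tree are characterized by differential equations in [Leontief, 1947], [Farhoodi et al., 2019] and [Filom et al., 2020]. Related separability results appear in [Gorman, 1968], and [Fishburn, 1980] axiomatizes multilinear utility. In our setting, convexity alone has to produce the grouping, the order and the multi-affine forms.

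Theorem 1 is elementary, and we claim no novelty for its method. It uses the Gauss–Newton splitting of the Hessian and the scaling of [Chizat et al., 2019]. Lemma 6 is a version of Rosenlicht's theorem on rational invariants; compare [Arzhantsev et al., 2013]. Propagating algebraicity along chains of curves is familiar from CR geometry [Merker, 2001].

## 3 Notation, Labels and Convexity

We fix one input. The variables are $\theta=(\theta_1,\dots,\theta_L)\in V=V_1\times\dots\times V_L$, where the $V_i$ are Euclidean spaces and $\dim V=N$. A *box* is a product of non-empty open convex sets. The output is an analytic map $f:\Omega\to\mathbb R^q$ on a box. For graphs with ReLU or algorithm nodes, the results apply on each box where the selections are constant.

The loss is $\ell_y(z)=\Lambda(z)-\langle y,z\rangle$, where $\Lambda$ is smooth and $\nabla^2\Lambda\succ0$. Labels range over a compact convex set $Y$, and we require the prediction $\nabla\Lambda(f)$ to be interior to $Y$. This covers cross entropy in the logits, and square loss with outputs inside the label range.

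We call $f$ **convex in each variable** if $\ell_y\circ f$ is convex in each $\theta_i$ for every $y\in Y$. It suffices to test the extreme points of $Y$, such as hard class labels. Thus the notion concerns the architecture. The summed loss of one particular dataset can be convex without it.

Write $D_if$ for the derivative in $\theta_i$, $K_i$ for its kernel, and $\rho_i\le q$ for its maximal rank. A point is *regular* if all these maximal ranks are attained there. Regular points form a dense open set. We call $f$ **parallel** if, at regular points,
$$D_if\,x=0\quad\Longrightarrow\quad D_i^2f[x,\cdot]=0\qquad(i=1,\dots,L).\tag{2}$$
Differentiating $D_if\,x(\theta)=0$ along a local section $x$ of $K_i$ shows that (2) is equivalent to $K_i$ being locally independent of $\theta_i$. Condition (2) also says that the $(\rho_i+1)$-minors of the stacked matrix $(D_if;D_i^2f_1;\dots;D_i^2f_q)$ vanish. So it spreads from any open subset to all of $\Omega$.

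**Theorem 1.** *(i) If $f$ is convex in each variable on some box, then $f$ is parallel.*

*(ii) Let $f$ be parallel, let $\theta^0$ be regular, and let $\nabla\Lambda(z^0)$ be interior to $Y$. There is a box around $0$ on which*
$$f_\delta(\xi)=z^0+\delta^{-1}\big(f(\theta^0+\delta\xi)-f(\theta^0)\big)$$
*is convex in each variable for all small $\delta>0$.*

*Proof.* The Hessian of the loss in $\theta_i$ is
$$G+\sum_a(\partial_a\Lambda-y_a)D_i^2f_a,\qquad G=(D_if)^T\,\nabla^2\Lambda\,D_if .$$

**(1.)** At a given point, the labels $y=\nabla\Lambda(f)\pm\varepsilon\mathbf e_a$ show that both matrices $G\pm\varepsilon D_i^2f_a$ are positive semidefinite. If $D_if\,x=0$, their quadratic forms at $x$ sum to zero. Hence both matrices annihilate $x$, which gives (2).

**(2.)** On a compact neighbourhood of $\theta^0$ consisting of regular points, (2) gives $|D_i^2f[x,x]|\le M|D_if\,x|^2$. Scaling preserves first derivatives and multiplies second derivatives by $\delta$. On a small box, $f_\delta$ stays close to $z^0$ uniformly in $\delta\le1$. The Hessian form is then at least $(c-C\delta)|D_if\,x|^2$, with constants $c,C>0$. ∎

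Since $f_\delta$ is parallel exactly when $f$ is, **convexifiable by this scaling means parallel**. Part (i) also constrains the outcome of any other modification, including the substitution $\sigma(x)\mapsto\sigma(\delta x)$ of [Xiao, 2018].

A polynomial is *multi-affine* if it has degree at most one in each $\theta_i$. Using one coordinate per monomial, it can be written as
$$\langle c,(A_1\theta_1+b_1)\odot\dots\odot(A_L\theta_L+b_L)\rangle ,$$
where $\odot$ is the element-wise product. So it is computed by a circle-free graph of operators.

A **tower** for $f$ is a list of analytic scalars $s_1,\dots,s_m$, called *gates*, such that $f=F(s_1,\dots,s_m)$ with $F$ analytic. We use two kinds of gates.

- A *multi-affine gate* is $s_k=B_k(\theta;s_{<k})$, with $B_k$ multi-affine in $\theta$.
- An *algebraic gate* is a simple root $s_k$ of an equation $P_k(s_k,\theta;s_{<k})=0$, with $P_k$ polynomial in $(s_k,\theta)$.

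In both cases the coefficients are arbitrary analytic functions of the earlier gates $s_{<k}$.

## 4 Proof of the Normal Form

In this section $q=1$. We discard any variable on which $f$ does not depend.

**Theorem 2.** *The graph $f$ is parallel if and only if, near every regular point, there is an ordered partition $C_1,\dots,C_r$ of the variables such that*
$$s_k=B_k(\theta_{C_k};s_1,\dots,s_{k-1}),\qquad f=F(s_1,\dots,s_r),\tag{3}$$
*where every $s_k$ is a multi-affine gate. In particular, $r\le L$.*

If (3) holds and $i\in C_k$, then $f$ depends on $\theta_i$ only through $s_k$, which is affine in $\theta_i$. So $f$ is parallel. It remains to prove the converse.

Move the regular point to $0$ and work on a small box around it. Choose a coordinate vector $e_i\in V_i$ with $\lambda_i=\partial_{e_i}f\ne0$. The vector $w_i=\nabla_if/\lambda_i$ is independent of $\theta_i$, and the vector fields
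$$X_{i\alpha}=\partial_{i\alpha}-w_{i\alpha}\partial_{e_i}$$
span $K_i$. Applying $X_{j\beta}$ to $X_{i\alpha}f=0$ gives, for $i\neq j$,
$$D^2f[X_{i\alpha},X_{j\beta}]=\lambda_i\,X_{j\beta}w_{i\alpha}=\lambda_j\,X_{i\alpha}w_{j\beta}.\tag{4}$$

Call $i$ and $j$ *linked* if $D^2f$ does not vanish identically on $K_i\times K_j$. If they are not linked, then by (4) the fields of each annihilate the vector $w$ of the other. Hence their fields commute. A *cluster* is a connected component of the graph of links. The clusters will be the groups in (3).

We say that $g$ *follows $f$ in* a set $S$ of variables if $\nabla_Sg$ is pointwise a multiple of $\nabla_Sf$. In that case $g$ is locally a function of $f$ and $\theta_{-S}$.

**Lemma 1.** *If $g$ follows $f$ in each single variable of a cluster $C$, then it follows $f$ in $C$.*

*Proof.* Write $\nabla_ig=\mu_i\nabla_if$. Let $i,j\in C$ be linked. Take constant vectors $x,y$ that lie in $K_i,K_j$ at a given point. At that point,
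$$\partial_y\partial_xg=\partial_y(\mu_i\partial_xf)=\mu_i\,\partial_y\partial_xf .$$
By symmetry the same holds with $\mu_j$. So $\mu_i=\mu_j$ on a dense set, and hence everywhere. ∎

For each cluster $C$, let $e_C$ be one of the $e_i$ with $i\in C$. Define $B_C$ by the implicit function theorem:
$$f(\theta)=f\big(B_C(\theta)\,e_C,\ \theta_{-C}\big).\tag{5}$$
Then $B_C(te_C,\theta_{-C})=t$, and $\nabla_CB_C$ is a non-zero multiple of $\nabla_Cf$.

**Lemma 2.** *$B_C$ is multi-affine in $\theta_C$.*

*Proof.* As a function of $\theta_i$, $f$ has the form $\phi(w_i\cdot\theta_i)$. Therefore
$$\partial_x^2f=\gamma_i\,(\partial_xf)^2\qquad(x\in V_i),$$
where $\gamma_i=\phi''/\phi'^2$ follows $f$ in $i$.

Take $i,j,x,y$ as in Lemma 1. Since $\partial_xf$ vanishes at the given point, we have there
$$\partial_y^2\partial_x^2f=2\gamma_i(\partial_y\partial_xf)^2 .$$
Exchanging the two variables gives $\gamma_i=\gamma_j$. Thus the $\gamma_i$ with $i\in C$ are all one function $\gamma$. By Lemma 1, it follows $f$ in $C$.

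Fix $\theta_{-C}$ and put $h(t)=f(te_C,\theta_{-C})$, so that $f=h(B_C)$. Evaluating $\gamma$ at the point $B_Ce_C$ of the same level set gives $\gamma=(h''/h'^2)(B_C)$. For $x\in V_i$ with $i\in C$, it follows that
$$h'\,\partial_x^2B_C=\gamma\,(h'\partial_xB_C)^2-h''(\partial_xB_C)^2=0. \qquad∎$$

The coefficients of $B_C$ are analytic functions of $\theta_{-C}$. To control them, we use the normalized gradient
$$n_C=\frac{\nabla_Cf}{\partial_{e_C}f}=\frac{\nabla_CB_C}{\partial_{e_C}B_C}.$$

**Lemma 3.** *Fix $\theta_{-C}$ and a constant direction $y$ in the variables outside $C$. If $\partial_yn_C=0$ on an open piece of one level set of $B_C$, then $\partial_y$ annihilates every coefficient of $B_C$ at $\theta_{-C}$.*

*Proof.* Put $P=\partial_yB_C$. It is multi-affine in $\theta_C$ and vanishes on the line $\mathbb Re_C$. The hypothesis says that $\nabla_CP$ is a multiple of $\nabla_CB_C$ on the piece. So $P$ equals a constant $b'$ on $\{B_C=b\}$ near some point $p$.

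The polynomial $Q=B_C-b$ is irreducible. Indeed, if $Q=Q_1Q_2$, then each variable occurs in only one factor. Say $Q_1(p)=0$. Then $\nabla_iQ(p)=0$ for each variable $i$ occurring in $Q_2$. Since $\nabla_iB_C(p)\ne0$ for all $i\in C$, the factor $Q_2$ is constant.

Let $t$ be the coordinate along $e_C$. Write $Q=Q't+Q''$ and $P-b'=P't+P''$, with coefficients free of $t$. Near $p$, the level set is the graph $t=-Q''/Q'$. Hence $Q'P''=P'Q''$, that is, $Q'(P-b')=P'Q$. Since $Q$ does not divide $Q'$, it divides $P-b'$.

As $Q$ has degree one in every variable of $C$, the quotient is a constant $\kappa$. Restricting to $\mathbb Re_C$ gives $-b'=\kappa(t-b)$. So $\kappa=b'=0$ and $P=0$. ∎

**Lemma 4.** *Every coefficient of $B_C$ follows $f$ in every other cluster.*

*Proof.* Let $j\notin C$, and let $Z$ be one of the fields $X_{j\beta}$. For each $i\in C$, the field $Z$ annihilates $w_i$ and commutes with all $X_{i\alpha}$.

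For linked $i,k\in C$, equation (4) expresses $\lambda_i/\lambda_k$ as a quotient $X_{i\alpha}w_{k\alpha'}/X_{k\alpha'}w_{i\alpha}$. The field $Z$ annihilates the numerator and the denominator. So it annihilates every ratio $\lambda_i/\lambda_k$ within $C$, and hence $Zn_C=0$.

Next, the entries of $w_j$ follow $f$ in each $i\in C$, because $i$ and $j$ are not linked. By Lemma 1 they follow $f$ in $C$. Thus $K_j$ is constant when $\theta_C$ moves along a level set of $B_C$.

A vector $y\in K_j(\theta)$ therefore satisfies the hypothesis of Lemma 3. So each coefficient of $B_C$ follows $f$ in $j$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* **(1.)** We first order the clusters. Write $D\prec C$ if $D\neq C$ and $B_C$ depends on $\theta_D$. Suppose that $E\prec D\prec C$. Choose a coefficient $c$ of $B_C$ that depends on $\theta_D$. By Lemma 4,
$$n_D=\nabla_Dc\,/\,\partial_{e_D}c$$
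on a dense open set. By Lemma 3 and $E\prec D$, the function $n_D$ depends on $\theta_E$. Hence so does $c$. Since $c$ does not involve $\theta_C$, we get $E\ne C$ and $E\prec C$.

So $\prec$ is a strict partial order. Number the clusters $C_1,\dots,C_r$ compatibly with it, and put $s_k=B_{C_k}$.

**(2.)** Let $\omega_k$ be the part of $df$ in the variables of $C_k$. By Lemma 4, the differential of each coefficient of $B_{C_k}$ lies in the span of $\omega_1,\dots,\omega_{k-1}$. Consequently $ds_k$ is a non-zero multiple of $\omega_k$ plus an element of that span.

The forms $ds_1,\dots,ds_k$ are therefore independent and have the same span as $\omega_1,\dots,\omega_k$. Hence the coefficients of $B_{C_k}$ are locally functions of $s_{<k}$. Since $df=\sum_k\omega_k$, the output is a function of $s_1,\dots,s_r$. ∎

For graphs that are analytic everywhere, convexity on one small box determines the form of the whole map.

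**Theorem 3.** *Let $f:V\to\mathbb R$ be analytic and parallel. Then one formula (3) holds for almost every $\theta\in V$. Here $F$ is analytic on $\mathbb R^r$, and the coefficients of $B_k$ are quotients of analytic functions on $\mathbb R^{k-1}$.*

*Proof.* Keep the construction above, and put
$$\Delta_k=\partial_{e_{C_k}}f(\theta_{C_1},\dots,\theta_{C_{k-1}},0),\qquad \Delta=\prod_k\Delta_k .$$
Differentiate (5) at $\theta_{C_k}=0$, with the later clusters set to zero. This writes each coefficient of $B_{C_k}$ as a globally analytic function of the earlier clusters, divided by a power of $\Delta_k$. So $s_k$ extends to $\{\Delta_k\ne0\}$.

Let $R_k$ replace $\theta_{C_k}$ by $s_k(\theta)e_{C_k}$. Let $g=g_1/g_2$ be $f$ or one of the coefficients, with $g_2$ a power of $\Delta$. Near $0$, the map $R_k$ preserves all gates, so
$$H=g_1\cdot(g_2\circ R_k)-g_2\cdot(g_1\circ R_k)$$
vanishes there.

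Where $\Delta_k\ne0$, the function $H$ is analytic in $\theta_{C_k}$ on the whole space. Since $s_k=0$ at $\theta_{C_k}=0$, the Taylor coefficients of $H$ there are globally analytic functions of the other variables, divided by powers of $\Delta_k$. They vanish near $0$, hence identically. Thus $g(R_k\theta)=g(\theta)$ whenever $\Delta(\theta)$ and $\Delta(R_k\theta)$ are non-zero.

The map $R_k\circ\dots\circ R_r$ replaces $\theta_{C_l}$ by $s_l(\theta)e_{C_l}$ for all $l\ge k$. Each $s_l$ is a non-constant polynomial in $\theta_{C_l}$, with coefficients depending on earlier clusters. By Fubini's theorem, this map pulls null subsets of its target subspace back to null sets. The zeros of $\Delta$ form such a subset, because $\Delta(0)\neq0$. Hence $g(\theta)=g(\sum_ls_l(\theta)e_{C_l})$ almost everywhere, which is the claim. ∎

**Corollary 1.** *In Theorem 3, join $i$ and $j$ when the mixed Hessian $D_iD_jf$ has rank at least three somewhere. If this graph is connected, then $f=F(B)$ on all of $V$, for one multi-affine $B$ and one univariate $F$.*

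*Proof.* Restricting a bilinear form to a pair of hyperplanes lowers its rank by at most two. So joined variables are linked, and $r=1$. The identity holds everywhere by continuity. ∎

## 5 Scalar Bottlenecks for Several Outputs

With several outputs, one variable can feed several gates, as $v$ does in the parallel graph $(u\cdot v,\ v\cdot w)$. The number of gates is still bounded in terms of $q$ and $L$ alone.

### 5.1 Circles

**Theorem 4.** *Near every regular point, a parallel graph has a tower of fewer than $q(q+3)^L$ multi-affine gates.*

*Proof.* We use induction on $L$. We allow $f$, $F$ and all coefficients to depend analytically on extra parameters, with the ranks $\rho_i$ locally constant. For $L=0$, no gate is needed.

Let the regular point be $0$. Treating $\theta_1$ as a parameter gives $m$ gates with
$$s_k=B_k(\theta_{-1};s_{<k},\theta_1),\qquad f=F(s;\theta_1).$$
Choose a complement of $K_1(0)$ with basis $u_1,\dots,u_{\rho_1}$. Let $u$ be the projection of $\theta_1$ onto it along $K_1$. Since $f$ is parallel, $f(\theta)=f(u,\theta_{-1})$, and $K_1$ is the kernel of $J=D_1f(0,\theta_{-1})$.

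Thus $Ju=J\theta_1$. By the least-squares formula, $u$ is an analytic function of the vectors $J\theta_1,Ju_1,\dots,Ju_{\rho_1}$. We build the tower in three stages.

**(1.)** Compute the $m$ gates with the parameter set to $0$.

**(2.)** For each $\xi\in\{\theta_1,u_1,\dots,u_{\rho_1}\}$, differentiate in the parameter at $0$ along $\xi$:
$$\dot s_k=\partial_\xi B_k+\sum_{l<k}\frac{\partial B_k}{\partial s_l}\dot s_l,\qquad J\xi=\partial_\xi F+\sum_l\frac{\partial F}{\partial s_l}\dot s_l .$$
These are $m+q$ gates. They are multi-affine in $\theta$, because $\partial_\xi$ is linear in $\xi$.

**(3.)** Compute the $m$ gates with the parameter set to $u$.

The total $m'$ is at most $2m+(q+1)(m+q)$. So $m'+q\le(q+3)(m+q)$, and the bound follows. ∎

### 5.2 Functions

If algebraic operations are free, we can determine the optimal count.

**Theorem 5.** *Near every point of a dense open set, a parallel graph has a tower of at most $\sum_i\rho_i\le qL$ algebraic gates.*

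We use four standard facts.

- **(K)** A power series is rational exactly when its infinite Hankel matrix has finite rank (Kronecker). So rationality does not depend on the coefficient field. For meromorphic $g$ and $x$, it follows from Baire's theorem that the series $g(\theta+tx(\theta))$ is rational in $t$ over the meromorphic functions if it is rational at every point of some open set. Conversely, it is then rational at every point where $g$ and $x$ are analytic.
- **(H)** An analytic function on a box that is rational in each coordinate separately is rational (Hurwitz; see [Bochner and Martin, 1948, Ch. IX]).
- **(C)** Suppose that vector fields and their iterated brackets span every tangent space of a $d$-manifold. Then, from any point, some composition of $d$ of their flows has rank $d$ in the times, at arbitrarily small times [Krener, 1974].
- **(E)** If a subspace of $\mathcal K^n$ is stable under a derivation of the field $\mathcal K$, then the derivation annihilates its reduced echelon basis. Indeed, each derivative lies in the subspace and vanishes at all pivots.

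Let $\mathcal K$ be a field of meromorphic functions on a box. Assume that it contains $\mathbb R(\theta)$ and is closed under partial derivatives. Let $\mathcal K^i$ be its subfield of functions independent of $\theta_i$.

A **system** consists of $\mathcal K$ and finitely many vector fields $X=x\cdot\nabla_i$, with the entries of $x$ in $\mathcal K^i$, such that
$$g(\theta+tx)\in\mathcal K(t)\qquad\text{for all }g\in\mathcal K.\tag{6}$$
The flow of $X$ is $\theta\mapsto\theta+tx$. Let $\mathcal I\subset\mathcal K$ be the field of *invariants*, the functions annihilated by all these vector fields. Let $\mathcal D$ be the $\mathcal K$-span of the fields and their iterated brackets, and put $d=\dim\mathcal D$.

**Lemma 5.** *Let $f$ be parallel, and let $\mathcal K$ be generated by $\theta$, $f$ and all derivatives of $f$. The reduced echelon bases of the $K_i$ form a system.*

*Proof.* The basis of $K_i$ is independent of $\theta_i$. Let $X=x\cdot\nabla_i$ be one of the fields, and let $\partial$ be a coordinate derivative. Then $X'=[\partial,X]=(\partial x)\cdot\nabla_i$ commutes with $X$. If $X^ng=0$, we get
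$$0=X\partial X^ng=X^{n+1}\partial g+nX'X^ng=X^{n+1}\partial g .$$
Since $Xf=0$, every derivative of $f$ is polynomial along the flow of $X$. So are the coordinates, and (6) follows. ∎

**Lemma 6.** *In any system, $\mathcal K$ is algebraic over $\mathcal I(\theta)$, and the differentials of the invariants span a space of dimension $N-d$.*

*Proof.* **(1.)** We first show that any $d+1$ elements of $\mathcal K$ are algebraically dependent over $\mathcal I$. Let $Z_1,\dots,Z_d$ be a basis of $\mathcal D$. Apply (C) on a generic leaf of $\mathcal D$, and let $\Phi(t_1,\dots,t_d,\theta)$ be the resulting composition of flows.

By (6), $\varphi(g)=g\circ\Phi$ is a field embedding $\mathcal K\to\mathcal K(t_1,\dots,t_d)$. It satisfies
$$\partial_{t_k}\varphi(g)=\sum_lc_{kl}\,\varphi(Z_lg),\tag{7}$$
where the matrix $(c_{kl})$ is generically invertible.

The images of our $d+1$ elements are algebraically dependent over $\mathcal K$. So $p\cdot\varphi(\mathbf m)=0$ for some vector $\mathbf m$ of $A$ distinct monomials in these elements, and some non-zero $p\in\mathcal K^A$. Differentiating repeatedly with (7) gives $p\cdot\varphi(W\mathbf m)=0$ for every word $W$ in the $Z_l$.

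Since $\varphi$ is injective, all $A\times A$ minors of the vectors $W\mathbf m$ vanish. These vectors therefore span a proper subspace, which is stable under every $Z_l$. By (E), it has a basis over $\mathcal I$. Hence a non-zero vector over $\mathcal I$ is orthogonal to $\mathbf m$, as required.

**(2.)** Choose $d$ coordinates on which $\mathcal D$ has full rank. They are algebraically independent over $\mathcal I$, because $\mathcal D$ contains derivations dual to them that annihilate $\mathcal I$. By step (1.), they form a transcendence basis of $\mathcal K$ over $\mathcal I$. This proves the first claim.

Differentiate the minimal polynomials of the other $N-d$ coordinates. This shows that $d\mathcal I$, together with the differentials of the chosen $d$ coordinates, spans the cotangent space. So $d\mathcal I$ has rank at least $N-d$. It annihilates $\mathcal D$, so equality holds. ∎

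For a list $s$ in $\mathcal K$, let $\langle s\rangle$ be the subfield of those $g$ whose differential lies in the span of the $ds_k$. A *chain* is a list with independent differentials in which each $s_k$ is algebraic over $\langle s_{<k}\rangle(\theta)$.

**Lemma 7.** *Every system has a chain $s$ of invariants with $\langle s\rangle=\mathcal I$.*

*Proof.* We use induction on $L$. The case $L=0$ is trivial.

**(1.)** We first remove a variable $i$. For each $j\ne i$, take the vectors $x$ that the system attaches to variable $j$, and form the $\mathcal K$-span of these vectors and all their $\theta_i$-derivatives. This span is stable under derivatives in $\theta_i$ and in $\theta_j$. By (E), its echelon basis is independent of both variables. We claim that these bases, together with $\mathcal K^i$, form a system in $L-1$ variables.

Let $g\in\mathcal K^i$, and let $\bar x$ be a new basis vector attached to $j$. Work on a small box where $g$, $\bar x$ and the old vectors are analytic, and fix all variables except $\theta_i$ and $\theta_j$.

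By (6) and (K), $g$ is rational on each line in direction $x(\theta_i)$, for every old vector $x$ attached to $j$ and every value of $\theta_i$. The function $g$ is the same for all these values. The span of these directions contains all their $\theta_i$-derivatives, so generically it contains $\bar x$. By (H), $g$ is rational along this span, and in particular along $\bar x$. Now (K) gives (6) for the new system.

**(2.)** By induction, this system has a chain $s^i$ that generates its invariants. These invariants are independent of $\theta_i$ and are annihilated by the old fields attached to each $j\neq i$. So they belong to $\mathcal I$. By Lemma 6, $\mathcal K^i$ is algebraic over $\langle s^i\rangle(\theta)$.

Concatenate $s^1,\dots,s^L$, and delete every term whose differential depends on earlier ones. Such deletions do not change the fields $\langle\cdot\rangle$. We obtain a chain $s$ of invariants such that every $\mathcal K^i$ is algebraic over $\langle s\rangle(\theta)$.

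**(3.)** Let $\mathcal K_0$ be generated by $\theta$ and $\mathcal K^1,\dots,\mathcal K^L$. It is closed under derivatives and contains the coefficients of the original vector fields. By (K), it forms a system with them, with the same $d$.

Lemma 6 supplies $N-d$ invariants in $\mathcal K_0$ with independent differentials. All of them are algebraic over $\langle s\rangle(\theta)$. Append them to $s$, again deleting dependent terms. The differentials of the resulting chain span the annihilator of $\mathcal D$, so the chain generates $\mathcal I$. ∎

*Proof of Theorem 5.* Apply Lemma 7 to the system of Lemma 5. Since $\mathcal D$ contains every $K_i$, the chain has length $N-d\le\sum_i\rho_i$. The components of $f$ are invariants, so they lie in $\langle s\rangle$.

Take the minimal polynomial of each $s_k$ over $\langle s_{<k}\rangle(\theta)$ and clear denominators. On a dense open set, the finitely many functions involved are analytic, the $ds_k$ are independent, and each root is simple. Near any point of this set, the coefficients are analytic functions of $s_{<k}$, and $f$ is an analytic function of $s$. ∎

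### 5.3 Why Not Fewer Scalars?

**Theorem 6.** *For all $q$ and $L$, the graph with $\theta_i\in\mathbb R^q$ and $f_a=\sum_{i=1}^Le^{\theta_{ia}}$ is parallel. On no open set does it have a tower of fewer than $qL$ algebraic gates.*

*Proof.* Each $D_if$ is invertible, so $f$ is parallel. Suppose that a shorter tower exists. Near a point where $s$ has constant rank, its fibre has positive dimension. Since the roots are simple, this fibre is locally defined by the polynomial equations $P_k=0$, with the gate values held fixed. It therefore contains a non-constant arc $\theta(\tau)$ with algebraic coordinates. Along this arc, each $f_a$ is constant.

Exponentials of algebraic functions with pairwise non-constant differences are linearly independent over $\mathbb C$, by [Ax, 1971]. In the identity $\sum_ie^{\theta_{ia}(\tau)}=\text{const}$, group the exponents modulo constants. Each class of non-constant exponents has a positive coefficient, so no such class can occur. Hence the arc is constant, a contradiction. ∎

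Multi-affine gates are algebraic. So the bound $r\le L$ in Theorem 2 is also optimal.

## 6 Examples

**Two variables.** With one output and variables $u,v$, Theorem 2 leaves three local forms:

1. $F(B(u,v))$, with $B$ bi-affine;
2. $F\big(a\cdot u,\ b(a\cdot u)\cdot v\big)$, with $a$ a fixed vector and $b$ an arbitrary analytic curve;
3. the same with $u$ and $v$ exchanged.

Graph (1) is the simplest analogue with three variables. Its groups are $\{u,v\}$ and $\{w\}$.

**Wide layers.** Let $f=A\,\sigma(p)+c$ with $p=\delta(Wz+b)$. Here $\sigma$ is sigmoid or tanh, $z\ne0$ is the output of the previous layer, $A$ is a $q\times h$ weight matrix, and $h>q$.

If $f$ were parallel, then $\operatorname{diag}(\sigma'(p))^{-1}\ker A$ would be locally independent of $p$. Varying one coordinate of $p$ at a time shows that $\ker A$ would be spanned by coordinate vectors. But $\ker A\neq0$, and a generic $A$ has no zero column.

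Thus the MNIST perceptron of [Xiao, 2018], with $h=100$ and $q\le10$, is not convex in each variable on any box, for any $\delta>0$. The convexification inequality of that paper adds a curvature term to the least eigenvalue of the Hessian at a node. Scaling shrinks the curvature term, but here the eigenvalue is zero.

**Recurrent circles.** Consider $f=a^T(x_2+\delta Wx_1+\delta^2W^2x_0)$, with $W$ of size $n\ge2$ and $a,x_0\neq0$. Up to a constant factor, its Hessian in $W$ is the form $p\cdot p'$ evaluated at $(p,p')=(W^Ta,Wx_0)$. These pairs fill a hyperplane of $\mathbb R^{2n}$, so the rank is at least $2n-2\ge2$. Condition (2) allows rank at most one. Again no $\delta>0$ works.

## 7 Conjectured Count

Let $m(q,L)$ be the least number of multi-affine gates that suffices for every parallel graph near every regular point. Theorems 2, 4 and 6 give
$$m(1,L)=L,\qquad qL\le m(q,L)<q(q+3)^L .$$
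We conjecture that $m(q,L)$ is bounded by a polynomial in $q$ and $L$. We have not proved this. For $q>1$, our towers are local necessary conditions, and we do not claim a full classification.

## 8 Conclusion

Convexity in each variable, required for all labels, forces a neural graph through a bounded number of scalars. With one output, the convexifiable graphs are exactly the ordered towers of multi-affine forms in disjoint groups of variables. With $q$ outputs, non-algebraic functions need to act on at most $qL$ scalars, and some graphs need all of them.

## References

- I. Arzhantsev, H. Flenner, S. Kaliman, F. Kutzschebauch, M. Zaidenberg. Flexible varieties and automorphism groups. *Duke Math. J.* 162, 2013.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- D. Balduzzi. Deep online convex optimization with gated games. arXiv:1604.01952, 2016.
- S. Bochner, W. T. Martin. *Several Complex Variables*. Princeton, 1948.
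- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- R. Farhoodi, K. Filom, I. Jones, K. Kording. On functions computed on trees. *Neural Computation* 31, 2019.
- K. Filom, K. Kording, R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.
- P. Fishburn. Multilinear expected utility. *Math. Oper. Res.* 5, 1980.
- H. Ghauch, H. Shokri-Ghadikolaei, C. Fischione, M. Skoglund. A unified framework for training neural networks. arXiv:1805.09214, 2018.
- W. M. Gorman. The structure of utility functions. *Rev. Econ. Stud.* 35, 1968.
- A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.
- W. Leontief. Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15, 1947.
- C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59, 2022.
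- J. Merker. On the partial algebraicity of holomorphic mappings between two real algebraic sets. *Bull. Soc. Math. France* 129, 2001.
- B. Rister, D. Rubin. Piecewise convexity of artificial neural networks. *Neural Networks* 94, 2017.
- L. Sablica, K. Hornik, T. Rusch. Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425, 2026.
- H. Xiao. Convexification of neural graph. arXiv:1801.02901, 2018.
- J. Zhou, W. Wei, X. Li, B. Pang, Z. Zheng. Parameter convex neural networks. arXiv:2206.05562, 2022.
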